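\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}

\title{Self-tuning control with adaptive optimal identifiers:\\
stability and a logarithm law for non-quadratic losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the certainty-equivalence tracking controller driven by an identifier that minimizes a cumulative loss without forgetting. The plant is a minimum-phase ARX system with unit delay and i.i.d.\ noise. Its input gain is either known or estimated in a set bounded away from zero. The loss has power growth and a quadratic expansion in the mean, and it may be nonsmooth and nonconvex. No excitation or coprimeness condition is imposed.

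We prove that the closed loop is stable and self-optimizing under a moment condition on the noise. For losses of at most linear growth, any positive moment suffices. If the noise also has a moment of order above two, we determine the exact logarithmic growth of the regret for every bounded deterministic reference. For known gain, we show that a regular maximum likelihood loss in our class attains the smallest constant that any controller can achieve, for almost every plant.
\end{abstract}

\section{Introduction}

Convergence results for adaptive identifiers are of two kinds. Some assume that the data are exciting and bound the parameter error. Others assume no excitation and bound the prediction error. Adaptive control needs the second kind, because the regressors are produced by the estimates themselves and are not even known to be bounded.

Bako \cite{Bako} gave a result of the first kind for \emph{adaptive optimal identifiers}, which minimize at each time a cumulative loss that may be nonsmooth or nonconvex. His analysis needs no formula for the minimizer, but it does need persistence of excitation. This paper asks whether such identifiers can close a control loop without excitation, and what is gained by choosing the loss well.

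For the quadratic loss, the first question is the classical problem of the self-tuning regulator \cite{AW}. Guo and Chen \cite{GC} proved its stability and optimality. Guo \cite{Guo} obtained the exact logarithmic growth of its regret under identifiability conditions, following work of Lai and Wei \cite{Lai,LW87} on Gaussian lower bounds and on modified regulators. Recent results treat unconstrained least squares with unknown gain \cite{Liu} and nonlinear least squares \cite{Li}. Non-quadratic losses have long been recommended for non-Gaussian noise \cite{Huber,PT}. However, the control and bandit results that we know for them concern specially designed recursions, as in \cite{FK,WZZZ}. We know of no exact regret law for the identifiers of \cite{Bako}.

We consider minimum-phase ARX plants under the assumptions of Section~\ref{sec:setting}. Let $e_t$ be the tracking error in excess of the noise $v_t$. Theorem~\ref{thm:stab} proves stability and optimality, and it covers noise as heavy-tailed as Cauchy noise when the loss grows at most linearly. Our main result, Theorem~\ref{thm:law}, requires in addition a noise moment of order above two. It states that, almost surely,
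\[
\sum_{t=1}^T e_t^2=\sigma_\psi^2\,\log\det \bar R_T+o(\log T).
\]
Here $\sigma_\psi^2$ is Huber's asymptotic variance for the loss $\psi$, and $\bar R_T$ is the deterministic information matrix of the ideal closed loop. Theorem~\ref{thm:eff} gives a matching lower bound for regular maximum likelihood losses, when the gain is known and for almost every plant. The regret of least squares can exceed this optimum by an arbitrarily large factor.

The proofs in \cite{GC,Guo} start from an exact energy identity for the least squares recursion, which a general minimizer does not satisfy. We start instead from the comparison used in \cite{Bako}: the estimate costs no more than the true parameter. Under arbitrary feedback this gives an error bound that is loose by a power of a logarithm. A determinant inequality shows that the loop amplifies this slack only polynomially. The information matrix is then close to a deterministic one, which allows the slack to be removed.

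As in \cite{Bako}, the numerical computation of the minimizers is not addressed.

\paragraph{Notation.}
The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. We write $[X]_B=\max(-B,\min(X,B))$. The letters $c$ and $C$ denote deterministic positive constants that may change from line to line. Constants hidden in $O(\cdot)$, and thresholds in ``for large $T$'', may depend on the sample path.

\section{Estimation and control setting}\label{sec:setting}

Consider the plant
\begin{equation}\label{eq:plant}
y_t=\sum_{i=1}^{n_a}a_iy_{t-i}+\sum_{i=1}^{n_b}b_iu_{t-i}+v_t,\qquad t\ge1,
\end{equation}
with $n_a,n_b\ge1$ and deterministic initial conditions. We write it as a regression
\begin{equation}\label{eq:reg}
z_t=x_t^\top\theta^\circ+v_t,\qquad \theta^\circ\in\R^n .
\end{equation}
If the gain $b_1$ is unknown, then $z_t=y_t$ and $x_t=(y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_b})^\top$. If it is known, then $z_t=y_t-b_1u_{t-1}$ and $u_{t-1}$ is removed from $x_t$.

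The identifier is that of \cite{Bako}, with forgetting factor one and an optional constraint:
\begin{equation}\label{eq:id}
\hat\theta_t\in\argmin_{\theta\in\Theta}V_t(\theta),\qquad
V_t(\theta)=\sum_{k=1}^t\psi(z_k-x_k^\top\theta)+\psi_0(\theta-\bar\theta).
\end{equation}
Here $\psi:\R\to\R_+$ is continuous, $\psi_0$ is a positive definite quadratic form, and $\bar\theta$ is a prior guess. The set $\Theta$ is closed and convex and contains $\theta^\circ$ in its interior. A minimizer exists because $V_t$ is coercive, and any measurable choice is allowed.

Given a reference $\{y^*_t\}$, the \emph{self-tuning controller} chooses $u_{t-1}$ so that the model $\hat\theta_{t-1}$ predicts $y_t=y_t^*$. The closed-loop assumptions are as follows.
\begin{enumerate}[label=C\arabic*]
\item\label{C1} The reference is deterministic and bounded, and $B(z)=\sum_i b_iz^{i-1}$ has no zero in $|z|\le1$.
\item\label{C2} If $b_1$ is unknown, the corresponding coordinate is bounded away from zero on $\Theta$.
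\end{enumerate}
For known gain one may take $\Theta=\R^n$.

Let $v$ denote a generic noise variable, and put
\[
\ell(\xi)=\psi(v-\xi)-\psi(v),\qquad D(\xi)=\E\,\ell(\xi).
\]
We assume throughout that the following hold for some $p>0$, $\alpha\in(0,1]$, $\gamma>0$ and $K\ge1$.
\begin{enumerate}[label=B\arabic*]
\item\label{B1} For all $e\in\R$ and $|\xi|\le1$,
\[
\psi(e)\ge |e|^p/K-K,\qquad |\psi(e+\xi)-\psi(e)|\le K|\xi|^\alpha(1+|e|)^{p-1}.
\]
\item\label{B2} The $v_t$ are i.i.d.\ and not constant, and $\E|v|^\mu<\infty$ for some $\mu>\max(0,2p-2)$.
\item\label{B3} $D(\xi)>0$ for $\xi\neq0$. The variable $\sup_{0<|\xi|\le1}|\ell(\xi)/\xi|$ has a finite moment of some order above two. The derivative $\psi'(v)$ exists almost surely and has mean zero. The remainder $\rho(\xi)=\ell(\xi)+\xi\psi'(v)-\gamma\xi^2/2$ satisfies
\[
|\E\rho(\xi)|+\E\rho(\xi)^2\le K|\xi|^{2+\alpha}\qquad(|\xi|\le1).
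\]
\end{enumerate}
Example~1 lists some losses that satisfy these conditions. We set
\[
\sigma_\psi^2=\E\,\psi'(v)^2/\gamma^2 .
\]

Let $G=1+(1+|v|)^{p-1}+\sup_{0<|\xi|\le1}|\ell(\xi)/\xi|$. Then $|\psi'(v)|\le G$, and we can fix $q\in(2,4]$ with $\E G^q<\infty$. We write $\ell_k,\rho_k,G_k$ for these quantities when $v=v_k$. Finally, put
\[
\nu=\min(p,2),\qquad d(\xi)=\min(\xi^2,|\xi|^\nu).
\]

\begin{lem}\label{lem:loss}
For all $\xi\in\R$,
\begin{gather}
\ell(\xi)\ge c|\xi|^p-C(1+|v|^p),\qquad D(\xi)\ge c\,d(\xi),\label{eq:coer}\\
\ell(\xi)\ge -C(1+|\xi|^p)\ \text{ if }p\le1,\qquad
\ell(\xi)\ge -CG|\xi|\ \text{ if }p>1.\label{eq:low}
\end{gather}
Moreover, there are $c_*,c>0$ such that, for all large $B$ and all $\xi$ with $|\xi|^\nu\le B$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(-\frac{c_*}{B}\big([\ell(\xi)]_B-c\,d(\xi)\big)\Big)\le1 .
\end{equation}
\end{lem}

\begin{proof}
Sum \ref{B1} over steps of length at most one. For $|\xi|\ge1$ this bounds $|\psi(e+\xi)-\psi(e)|$ by $C|\xi|^p$ if $p\le1$, and by $C|\xi|(1+|e|+|\xi|)^{p-1}$ if $p>1$. In particular $\psi(e)\le C(1+|e|^p)$. The first inequalities in \eqref{eq:coer} and \eqref{eq:low} follow. For the second inequality in \eqref{eq:low}, use the definition of $G$ when $|\xi|\le1$ and the increment bound when $1\le|\xi|\le C(1+|v|)$. Beyond that range $\ell(\xi)\ge0$.

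By \eqref{eq:low}, $\min(\ell(\xi),|\xi|^\nu)/|\xi|^\nu\ge-CG$ for $|\xi|\ge1$. Fatou's lemma and the first part of \eqref{eq:coer} therefore give $\xi_0\ge1$ such that
\[
\E\min(\ell(\xi),|\xi|^\nu)\ge c|\xi|^\nu\qquad(|\xi|>\xi_0).
\]
On $[-\xi_0,\xi_0]$ we have $D(\xi)\ge c\xi^2$ by \ref{B3} and the continuity of $D$. This proves $D\ge cd$.

Let $Y=[\ell(\xi)]_B$. If $|\xi|\le\xi_0$, then $\E Y^2\le\E\ell(\xi)^2\le C\xi^2$ and $|\E Y-D(\xi)|\le C\xi^2/B$. If $|\xi|>\xi_0$, then $\E Y\ge c|\xi|^\nu$, the negative part satisfies $\E Y^-\le C|\xi|^\nu$, and $\E Y^2\le B(\E Y+2\E Y^-)$. In both cases, for large $B$,
\[
\E Y\ge c\,d(\xi),\qquad \E Y^2\le CB\,\E Y .
\]
Now \eqref{eq:mgf} follows for small $c_*$ from $e^x\le1+x+x^2$, $|x|\le1$.
\end{proof}

\section{General convergence analysis}\label{sec:general}

Let $\F_t=\sigma(v_1,\dots,v_t)$ and $\E_t=\E[\,\cdot\,|\F_t]$. In this section $\{x_t\}$ is \emph{any} sequence in \eqref{eq:reg} such that $x_t$ is $\F_{t-1}$-measurable. Define
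\[
R_t=I_n+\sum_{k\le t}x_kx_k^\top,\qquad P_t=R_t^{-1},\qquad \|\eta\|_t^2=\eta^\top R_t\eta,
\]
\[
g_t=x_t^\top P_{t-1}x_t,\qquad f_t=x_t^\top P_tx_t=\frac{g_t}{1+g_t},\qquad
\Lambda_t=\log\Big(3+t+\sum_{k\le t}|x_k|^2\Big).
\]
We have the familiar relations
\begin{equation}\label{eq:pot}
\sum_{k\le t}f_k\le\sum_{k\le t}\log(1+g_k)=\log\det R_t\le n\Lambda_t,\qquad
|x_k^\top\eta|\le\sqrt{f_k}\,\|\eta\|_t\quad(k\le t).
\end{equation}

Put $\eta_t=\hat\theta_t-\theta^\circ$ and $L_t(\eta)=V_t(\theta^\circ+\eta)-V_t(\theta^\circ)$, so that $L_t(\eta_t)\le0$. In the spirit of Bahadur's representation \cite{Bahadur}, we shall compare $\eta_t$ with
\[
\zeta_t=P_t\sum_{k\le t}x_kw_k,\qquad w_k=\psi'(v_k)/\gamma .
\]
This is the error of a fictitious least squares identifier with the same regressors, noise $w_k$ and prior term $|\theta-\theta^\circ|^2/2$. Lemmas \ref{lem:loss}--\ref{lem:exp} apply to it as well, with $p=2$ and $\mu=q$.

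We use two standard martingale results. \emph{Ville's inequality} says that a nonnegative supermartingale starting at $1$ ever exceeds $e^h$ with probability at most $e^{-h}$. \emph{Chow's theorem} \cite{Chow} says that, for $r\in[1,2]$, a series of martingale differences $X_t$ converges almost surely on $\{\sum_t\E_{t-1}|X_t|^r<\infty\}$. It implies
\begin{equation}\label{eq:slln}
\sum_{t\le T}X_t=o\Big(\sum_{t\le T}\E_{t-1}X_t^2\Big)+O(1)\quad\text{a.s.}
\end{equation}

The noise at the influential data points is measured by
\[
J_t=\sum_{k\le t}f_k^{q/2}\big(G_k^q+|v_k|^\mu\big).
\]
With $F_t=1+\sum_{k\le t}f_k^{q/2}$, the series $\sum_kf_k^{q/2}(G_k^q+|v_k|^\mu)/F_k^2$ has finite expectation. Hence
\begin{equation}\label{eq:J}
J_t=O(F_t^2)=O(\Lambda_t^2)\quad\text{a.s.}
\end{equation}

The next lemma shows that a fixed wrong parameter is unlikely to ever look as good as the true one.

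\begin{lem}\label{lem:fixed}
There are $b_0,z_0>0$ such that, for every deterministic $\eta$ and every $z\ge z_0$,
\[
\PP\big(\exists t:\ \|\eta\|_t\ge z,\ J_t\le z^{b_0},\ L_t(\eta)\le1\big)\le\exp(-z^{b_0}).
\]
\end{lem}

\begin{proof}
Choose $b\in(0,1)$ so small that $b(q+1)(1+p/\mu)<\nu$ and, if $p>1$, also $1+b\le\nu(1-b)$. Put $\xi_k=x_k^\top\eta$. Fix a large $Z$, and consider a time $t$ with $Z\le\|\eta\|_t<2Z$ and $J_t\le Z^b$. Call an index $k$ \emph{large} if $|\xi_k|>Z^{1-b}$, and \emph{small} otherwise.

A large $k\le t$ has $f_k\ge Z^{-2b}/4$ by \eqref{eq:pot}. So the number of such indices, and each corresponding $|v_k|^\mu$, are at most $CZ^{b(q+1)}$. By \eqref{eq:coer},
\[
\sum_{k\le t,\ \rm large}\ell_k(\xi_k)\ge c\sum_{k\le t,\ \rm large}d(\xi_k)-CZ^{b(q+1)(1+p/\mu)}.
\]

A small $k\le t$ satisfies $\ell_k(\xi_k)\ge-B$ with $B=CZ^{\nu(1-b)}$. This follows from \eqref{eq:low}, using $G_k|\xi_k|\le2ZJ_t^{1/q}\le2Z^{1+b}$ when $p>1$. Hence $\ell_k(\xi_k)\ge[\ell_k(\xi_k)]_B$. Whether $k$ is small is known at time $k-1$. By \eqref{eq:mgf} and Ville's inequality, outside an event of probability at most $\exp(-cZ^{\nu b/2})$ we have, for all $t$,
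\[
\sum_{k\le t,\ \rm small}[\ell_k(\xi_k)]_B\ge c\sum_{k\le t,\ \rm small}d(\xi_k)-Z^{\nu(1-b/2)}.
\]

The prior term contributes at least $c|\eta|^2-C$ to $L_t(\eta)$. Since $x\mapsto\min(x,x^{\nu/2})$ is increasing and subadditive,
\[
|\eta|^2+\sum_{k\le t}d(\xi_k)\ge d(\|\eta\|_t)\ge Z^\nu .
\]
Thus $L_t(\eta)\ge cZ^\nu-o(Z^\nu)>1$ outside the exceptional event. Sum the probabilities over $Z=2^jz$, $j\ge0$, and take $b_0=\nu b/4$.
\end{proof}

\begin{lem}\label{lem:crude}
Almost surely, $\|\eta_t\|_t+\|\zeta_t\|_t=O(\Lambda_t^C)$.
\end{lem}

\begin{proof}
By the Borel--Cantelli lemma, $|v_k|=O(k^{1/\mu})$ and $G_k=O(k^{1/q})$. Let $N$ be a large integer and let $\Lambda_t\le N$. Then $t$ and all $|x_k|,|v_k|,G_k$ with $k\le t$ are at most $e^{CN}$. From $\psi_0(\hat\theta_t-\bar\theta)\le V_t(\theta^\circ)$ we get $|\eta_t|\le e^{CN}$.

By \ref{B1}, this ball has a deterministic net of at most $e^{CN}$ points, one of which satisfies
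\[
\|\eta-\eta_t\|_t\le1,\qquad L_t(\eta)\le L_t(\eta_t)+1\le1 .
\]
Apply Lemma~\ref{lem:fixed} to every point of the net with $z=N^{3/b_0}$. The total failure probability $e^{CN-N^3}$ is summable in $N$, and $J_t\le N^3$ for large $N$ by \eqref{eq:J}. Hence $\|\eta_t\|_t\le N^{3/b_0}+1$ for large $N$. The same proof applies to $\zeta_t$.
\end{proof}

Without excitation, $L_t$ need not be close to a quadratic function. Its increments are nevertheless nearly quadratic in every direction that changes each single fitted value only slightly.

\begin{lem}\label{lem:exp}
For every $c_1>0$ there is $c_2>0$ such that the following holds almost surely for all large integers $N$. If $\Lambda_t\le N$ and
\[
\|\eta\|_t,\ \|\eta'\|_t\le N^{c_1},\qquad |\eta'-\eta|\le N^{-c_2},\qquad
\max_{k\le t}|x_k^\top(\eta'-\eta)|\le N^{-c_2},
\]
then
\[
\Big|L_t(\eta')-L_t(\eta)-\frac\gamma2\big(\|\eta'-\zeta_t\|_t^2-\|\eta-\zeta_t\|_t^2\big)\Big|\le N^{-2}.
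\]
\end{lem}

\begin{proof}
For a fixed quadratic polynomial $\pi$,
\begin{equation}\label{eq:rem}
L_t(\eta)-\frac\gamma2\big(\|\eta-\zeta_t\|_t^2-\|\zeta_t\|_t^2\big)=\pi(\eta)+\sum_{k\le t}\rho_k(x_k^\top\eta).
\end{equation}
Fix $N$ and replace $x_k$ by zero whenever $\Lambda_k>N$. This preserves predictability and gives $\sum_kf_k\le nN$. Let $\epsilon=N^{-c_3}$, with $c_3$ to be chosen, and let $H=\{k:f_k>\epsilon^2\}$.

First consider the indices outside $H$. We have $\E\sum_{k\notin H}(\sqrt{f_k}G_k)^q\le CN\epsilon^{q-2}$. By Markov's inequality and Borel--Cantelli, for large $N$,
\begin{equation}\label{eq:jump}
\sqrt{f_k}\,G_k\le(N^3\epsilon^{q-2})^{1/q}\qquad(k\notin H).
\end{equation}
For deterministic $\eta$, put $\xi_k=x_k^\top\eta$ and
\[
X_k=\rho_k(\xi_k)\,\mathbf 1\{k\notin H,\ \|\eta\|_k\le2N^{c_1}\}.
\]
The indicator is predictable. The indices it retains satisfy $|\xi_k|\le2N^{c_1}\sqrt{f_k}\le2N^{c_1}\epsilon$ and $\sum\xi_k^2\le4N^{2c_1}$. Also $|\rho_k(\xi)|\le CG_k|\xi|$ for $|\xi|\le1$. Using \ref{B3}, we can thus fix $c_3$ so large that, for large $N$,
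\[
\sum_k\big(|\E_{k-1}X_k|+\E_{k-1}X_k^2\big)\le N^{-10},
\]
and so that \eqref{eq:jump} implies $|X_k|\le N^{-5}$ for all $k$ and $\eta$.

Let $Y_k=[X_k]_{N^{-5}}$. Since $|Y_k-X_k|\le N^5X_k^2$, we have $\sum_k|\E_{k-1}Y_k|\le2N^{-5}$. Therefore $\prod_{k\le t}\E_{k-1}e^{\pm N^5Y_k}\le e^3$ for all $t$, and Ville's inequality gives
\[
\PP\Big(\sup_t\Big|\sum_{k\le t}Y_k\Big|>N^{-3}\Big)\le2e^{3-N^2}.
\]
Take a union bound over a net of $\{|\eta|\le N^{c_1}\}$ with $e^{CN}$ points, and pass to all $\eta$ by \ref{B1}, as in Lemma~\ref{lem:crude}. For large $N$ we obtain
\[
\Big|\sum_{k\le t,\ k\notin H}\rho_k(x_k^\top\eta)\Big|\le2N^{-3}
\quad\text{whenever }\Lambda_t\le N\text{ and }\|\eta\|_t\le N^{c_1}.
\]

Now consider the indices $k\le t$ in $H$. By \eqref{eq:J}, their number and the corresponding $G_k^q$ and $|v_k|^\mu$ are at most $N^3\epsilon^{-q}$. By \ref{B1}, the function $\pi+\sum_{k\le t,\,k\in H}\rho_k(x_k^\top\cdot)$ changes by at most $N^{C-\alpha c_2}$ between $\eta$ and $\eta'$, where $C$ does not depend on $c_2$. Take $c_2$ large and use \eqref{eq:rem}.
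\end{proof}

The following deterministic lemma bounds the total effect of the weakly excited directions. It replaces the trace estimate of \cite{GC} by a determinant estimate.

\begin{lem}\label{lem:det}
Let $\kappa\in(0,1]$ and $\delta_t=\det(P_{t-1}+\kappa I_n)/\det(P_t+\kappa I_n)$. Then $\delta_t\ge1$ and
\begin{gather}
\prod_{t\ge1}\delta_t\le(2/\kappa)^n,\qquad P_{t-1}\preceq\delta_t(P_t+\kappa I_n),\label{eq:det1}\\
x_t^\top P_{t-1}^2(P_{t-1}+\kappa I_n)^{-1}x_t\le(1+g_t)\log\delta_t .\label{eq:det2}
\end{gather}
\end{lem}

\begin{proof}
We have $0\prec P_t\preceq P_{t-1}\preceq I_n$, and the product telescopes. The eigenvalues of $P_{t-1}+\kappa I_n$ relative to $P_t+\kappa I_n$ are at least $1$ and have product $\delta_t$, so each is at most $\delta_t$. Finally, $P_t=P_{t-1}-P_{t-1}x_tx_t^\top P_{t-1}/(1+g_t)$. By the rank-one determinant formula, the left side of \eqref{eq:det2} equals $(1+g_t)(1-1/\delta_t)$, and $1-1/\delta_t\le\log\delta_t$.
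\end{proof}

For convex losses of linear growth, a single logarithm suffices under arbitrary feedback. The proof applies the usual telescoping argument for Gibbs distributions \cite{Catoni}, and then passes from the distribution to its mode.

\begin{lem}\label{lem:convex}
If $\psi$ is convex, $p=1$ and $\E|v|<\infty$, then almost surely
\[
\sum_{t\le T}\min\big((x_t^\top\eta_{t-1})^2,1\big)=O(\Lambda_T).
\]
\end{lem}

\begin{proof}
By convexity and \ref{B1}, $\psi$ is $K$-Lipschitz. For a small $\tau>0$, let $W_t=\int_{\Theta-\theta^\circ}e^{-\tau L_t(\eta)}d\eta$. Since $L_T\le C$ on a ball of radius $ce^{-\Lambda_T}$ about the origin, $\log(W_T/W_0)\ge-C\Lambda_T$.

Fix $t$, and let $\langle\cdot\rangle$ denote the mean under the density $e^{-\tau L_{t-1}}/W_{t-1}$ on $\Theta-\theta^\circ$. This density is log-concave with mode $\eta_{t-1}$. Put $U=x_t^\top\eta$ and $\varsigma_t=\langle|U|\rangle$. The map $\eta\mapsto(\eta+\eta_{t-1})/2$ does not decrease the density and has Jacobian $2^{-n}$. Hence $\varsigma_t\ge2^{-n-1}\langle|U+x_t^\top\eta_{t-1}|\rangle$, which gives
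\begin{equation}\label{eq:mode}
|x_t^\top\eta_{t-1}|\le(2^{n+1}+1)\varsigma_t .
\end{equation}

We may ignore times with $x_t=0$. Borell's lemma for log-concave measures \cite{Borell} gives $\langle\exp(c|U|/\varsigma_t)\rangle\le2$ with a universal $c$. By the Paley--Zygmund inequality, the set $\{|U|\ge\varsigma_t/2\}$ then has mass at least $c$. Let $X_t=\log(W_t/W_{t-1})=\log\langle e^{-\tau\ell_t(U)}\rangle$, and fix a small constant $c_4$ independent of $\tau$.

If $\tau\varsigma_t\le c_4$, then Taylor's formula and \eqref{eq:coer} give
\begin{align*}
\E_{t-1}e^{X_t}
&\le1-\tau\langle D(U)\rangle+\tau^2K^2\langle U^2e^{\tau K|U|}\rangle\\
&\le1-c\tau\min(\varsigma_t^2,\varsigma_t)+C\tau^2\varsigma_t^2
\le\exp\big(-c'\tau\min(\varsigma_t^2,1)\big).
\end{align*}
By Ville's inequality, the partial sums of $X_t+c'\tau\min(\varsigma_t^2,1)$ over these times are almost surely bounded above.

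If $\tau\varsigma_t>c_4$, then \eqref{eq:coer} gives
\[
X_t\le C\tau(1+|v_t|)+\log\langle e^{-c\tau|U|}\rangle\le C\tau(1+|v_t|)-c_5,
\]
with $c_5>0$ independent of $\tau$. These times are predictable, so the noise values at them obey the strong law of large numbers. For small $\tau$, the sum of $X_t$ over them is at most $-c_5/2$ times their number, plus $O(1)$.

Adding the two cases gives $\sum_{t\le T}\min(\varsigma_t^2,1)=O(\Lambda_T)$. The claim follows from \eqref{eq:mode}.
\end{proof}

\section{Closed-loop analysis}

For any causal controller, the excess error
\[
e_t=y_t-y_t^*-v_t
\]
is $\F_{t-1}$-measurable. We call $E_T=\sum_{t\le T}e_t^2$ the \emph{regret}. The ideal controller knows $\theta^\circ$ and achieves $e_t\equiv0$. Let $\bar x_t$ be its regressor.

Equation \eqref{eq:plant} can be written as
\[
y_t=y_t^*+v_t+e_t,\qquad \sum_ib_iu_{t-i}=y_t^*+e_t-\sum_ia_iy_{t-i}.
\]
Under \ref{C1} this is an exponentially stable system with inputs $y^*,v,e$. Therefore
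\begin{equation}\label{eq:dec}
x_t=\bar x_t+\sum_{j=0}^{t-1}\Gamma_je_{t-j},\qquad \bar x_t=m_t+s_t,\qquad
s_t=\sum_{j=1}^{t-1}\Gamma_j'(v_{t-j}-\bar v).
\end{equation}
Here $m_t$ is deterministic and bounded, and $|\Gamma_j|+|\Gamma'_j|\le C\beta^j$ for some $\beta\in(0,1)$. We take $\bar v=\E v$ if $\mu>2$, and $\bar v=0$ otherwise. Note that $|s_t|=O(t^{1/\mu})$ almost surely.

For the self-tuning controller, $e_t=-x_t^\top\eta_{t-1}$. If the gain is known, then $\Gamma_0=0$. Otherwise $1+\eta_{t-1}^\top\Gamma_0$ is the ratio of the estimated gain to the true gain. In both cases \ref{C2} gives
\begin{equation}\label{eq:loop}
|e_t|\le C\,\big|\eta_{t-1}^\top(x_t-\Gamma_0e_t)\big| .
\end{equation}
Define
\[
x_t'=x_t-s_t,\qquad \omega_t=s_t^\top P_{t-1}s_t,\qquad \Omega_T=1+\max_{t\le T}\omega_t,\qquad
Z_T=1+\max_{0\le t\le T}\big(\|\eta_t\|_t+\|\zeta_t\|_t\big).
\]
The next lemma shows that the bursts of the loop are at most polynomial in the estimation error.

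\begin{lem}\label{lem:burst}
Under \ref{C1}--\ref{C2}, the self-tuning controller satisfies
\[
\max_{t\le T}\big(e_t^2+|x_t'|^2+g_t\big)\le CZ_T^{4n+4}\,\Omega_T\qquad\text{for all }T.
\]
\end{lem}

\begin{proof}
Write $Z=Z_T$, $\Omega=\Omega_T$ and $X_t=\sum_{k\le t}\beta^{t-k}e_k^2$, and let $t\le T$. By \eqref{eq:dec} and the Cauchy--Schwarz inequality, $|x_t'-\Gamma_0e_t|^2\le C(1+X_{t-1})$. Also $|\eta_{t-1}|\le Z$ and $(\eta_{t-1}^\top s_t)^2\le Z^2\omega_t$. Hence \eqref{eq:loop} gives
\begin{equation}\label{eq:xp}
e_t^2+|x_t'|^2\le CZ^2(\Omega+X_{t-1}).
\end{equation}
Next, $x_t'^\top P_tx_t'\le2f_t+2\omega_t\le2\Omega$. By \eqref{eq:det1},
\[
g_t\le2\omega_t+2x_t'^\top P_{t-1}x_t'\le\delta_t\big(6\Omega+2\kappa|x_t'|^2\big).
\]
Take $\kappa=cZ^{-4}$ with $c$ small. This is allowed because Lemma~\ref{lem:det} holds for every sample path. From $e_t^2\le Z^2g_t$ and \eqref{eq:xp} we obtain
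\[
X_t=\beta X_{t-1}+e_t^2\le\delta_t\Big(\frac{1+\beta}2X_{t-1}+CZ^2\Omega\Big).
\]
The product of all the $\delta_t$ is at most $CZ^{4n}$, so $X_t\le CZ^{4n+2}\Omega$. Conclude with \eqref{eq:xp} and $g_t\le2\omega_t+2|x_t'|^2$.
\end{proof}

\begin{thm}[Stability and optimality]\label{thm:stab}
Under \ref{B1}--\ref{B3} and \ref{C1}--\ref{C2}, the self-tuning controller satisfies, almost surely,
\begin{equation}\label{eq:polylog}
\sum_{t\le T}\min(e_t^2,1)=O\big((\log T)^C\big)
\end{equation}
and, for every $r\in(0,\mu)$,
\[
\sum_{t\le T}|y_t-y_t^*-v_t|^r=o(T),\qquad \sum_{t\le T}\big(|y_t|^r+|u_t|^r\big)=O(T).
\]
If $\psi$ is convex, $p=1$ and $\E|v|<\infty$, then \eqref{eq:polylog} holds with $C=1$.
\end{thm}

\begin{proof}
Since $\omega_t\le|s_t|^2$, Lemmas \ref{lem:crude} and \ref{lem:burst} give
\begin{equation}\label{eq:growth}
\max_{t\le T}\big(e_t^2+|x_t|^2\big)=O\big(T^{2/\mu}\Lambda_T^C\big),\qquad
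e^{\Lambda_T}=O\big(T^{1+2/\mu}\Lambda_T^C\big).
\end{equation}
The second relation forces $\Lambda_T=O(\log T)$. We have $\min(e_t^2,1)\le Z_T^2\min(g_t,1)\le2Z_T^2f_t$, so \eqref{eq:polylog} follows from \eqref{eq:pot} and Lemma~\ref{lem:crude}. In the convex case, use Lemma~\ref{lem:convex} instead.

For fixed $\epsilon>0$, only $O((\log T)^C)$ times $t\le T$ have $|e_t|>\epsilon$. By \eqref{eq:growth},
\[
\sum_{t\le T}|e_t|^r\le\epsilon^rT+O\big(T^{r/\mu}(\log T)^C\big),
\]
and so the sum is $o(T)$. Finally, $y$ and $u$ are outputs of exponentially stable filters driven by $y^*,v,e$, and $\sum_{t\le T}|v_t|^r=O(T)$.
\end{proof}

We can now state the main result. When $\mu>2$, define the information matrix of the ideal loop by
\[
\bar R_T=I_n+\sum_{t\le T}\E[\bar x_t\bar x_t^\top].
\]
It is deterministic and does not depend on the loss.

\begin{thm}[Logarithm law]\label{thm:law}
Assume \ref{B1}--\ref{B3} with $\mu>2$, and \ref{C1}--\ref{C2}. Then the self-tuning controller satisfies
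\begin{equation}\label{eq:law}
\sum_{t\le T}(y_t-y_t^*-v_t)^2=\sigma_\psi^2\,\log\det\bar R_T+o(\log T)\quad\text{a.s.}
\end{equation}
Moreover, $\log T-C\le\log\det\bar R_T\le n\log T+C$.
\end{thm}

\begin{proof}
Put $N=\lceil2\log T\rceil$. By \eqref{eq:growth}, $\Lambda_T\le N$ for large $T$.

\smallskip\noindent\emph{Step 1: $R_t$ is close to $\bar R_t$.}
Let
\[
\Sigma=\operatorname{Var}(v)\sum_j\Gamma_j'\Gamma_j'^\top,\qquad M_t=I_n+\sum_{k\le t}m_km_k^\top .
\]
Every $s_k$ lies in the range of $\Sigma$. By the ergodic theorem, $t^{-1}\sum_{k\le t}s_ks_k^\top\to\Sigma$ almost surely and in mean.

Each entry of $\sum_{k\le t}s_km_k^\top M_t^{-1/2}$ has the form $\sum_ic_i(v_i-\bar v)$ with deterministic coefficients, and $\sum_ic_i^2\le C$ by Young's convolution inequality. Its $\mu$th moment is therefore bounded, by the Marcinkiewicz--Zygmund inequality. As $\mu>2$, Borel--Cantelli shows that this matrix is $o(\sqrt t)$. It follows that, as quadratic forms,
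\begin{equation}\label{eq:ideal}
I_n+\sum_{k\le t}\bar x_k\bar x_k^\top=(1+o(1))(M_t+t\Sigma),\qquad \bar R_t=(1+o(1))(M_t+t\Sigma).
\end{equation}
Since $x_t$ contains $y_{t-1}$, we have $\Sigma\ne0$. This gives the stated bounds on $\log\det\bar R_T$.

By \eqref{eq:dec}, $\sum_{k\le t}|x_k-\bar x_k|^2\le CE_t$. Both $R_t$ and $\bar R_t$ dominate $I_n$. Hence \eqref{eq:ideal} yields
\[
\bar R_t\preceq O(1+E_t)\,R_t,\qquad R_t\preceq O(1+E_t)\,\bar R_t .
\]
With $c_0=1-2/\mu>0$, it follows that
\[
\omega_T=O\big((1+E_T)|s_T|^2/T\big)=O\big((1+E_T)T^{-c_0}\big).
\]
On the other hand, Lemma~\ref{lem:burst} and \eqref{eq:polylog} give
\[
E_T\le\Big(1+\max_{t\le T}e_t^2\Big)\sum_{t\le T}\min(e_t^2,1)=O(N^C\Omega_T).
\]
Thus $\omega_T=o(\Omega_T)$, which forces $\Omega_T$ to be bounded. Consequently $E_T=O(N^C)$ and $\omega_t=O(t^{-c_0/2})$. For large $T$ and all $t\le T$ we also have
\begin{equation}\label{eq:step1}
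|x_t'|\le N^C,\qquad N^{-C}\bar R_t\preceq R_t\preceq N^C\bar R_t .
\end{equation}

\smallskip\noindent\emph{Step 2: few data points are influential.}
Let $P=P_{t-1}$, and write
\[
P=P^2(P+\kappa I_n)^{-1}+\kappa P(P+\kappa I_n)^{-1}.
\]
The last matrix is dominated by both $P$ and $\kappa I_n$. So \eqref{eq:det2} gives
\[
f_t\le\log\delta_t+2\omega_t+2\kappa|x_t'|^2 .
\]
Take $\kappa=N^{-c_6}$ with $c_6$ large. By Step 1, the last two terms sum to at most $N^{-2/(q-2)}$ for $N^{c_6}\le t\le T$. For these $t$, either $f_t\le2\log\delta_t$ or $f_t\le2N^{-2/(q-2)}$, and so
\[
f_t^{q/2}\le2\log\delta_t+2f_t/N .
\]
The times $t<N^{c_6}$ contribute $O(\log N)$ to $\sum f_t$, by \eqref{eq:pot}. Using \eqref{eq:det1} and \eqref{eq:J}, we obtain
\begin{equation}\label{eq:step2}
F_T=O(\log N),\qquad J_T=O\big((\log N)^2\big).
\end{equation}

\smallskip\noindent\emph{Step 3: a sharper error bound.}
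We claim that
\begin{equation}\label{eq:step3}
Z_T+\max_{t\le T}g_t=O(N^\epsilon)\qquad\text{for every }\epsilon>0 .
\end{equation}
By Lemma~\ref{lem:burst} and monotonicity, it suffices to bound $Z_T$ along $T=2^j$. We repeat the proof of Lemma~\ref{lem:crude} with a much smaller net.

Split $\{0,\dots,T\}$ according to the value of $\lfloor\log_2\det\bar R_t\rfloor$. This gives at most $CN$ deterministic intervals. On an interval starting at $t_0$ we have $\bar R_{t_0}\preceq\bar R_t\preceq2\bar R_{t_0}$. By \eqref{eq:step1} and Lemma~\ref{lem:crude}, the corresponding $\eta_t$ lie in the ellipsoid $\{\eta:\eta^\top\bar R_{t_0}\eta\le N^C\}$.

Cover each ellipsoid by a net of mesh $N^{-c_7}$ in its own norm. The nets are deterministic and have polynomially many points in $N$. If $c_7$ is large, \eqref{eq:step1} and Lemmas \ref{lem:crude} and \ref{lem:exp} provide for each $t\le T$ a net point $\eta$ with
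\[
\|\eta-\eta_t\|_t\le1,\qquad L_t(\eta)\le L_t(\eta_t)+1\le1 .
\]
Apply Lemma~\ref{lem:fixed} with $z=N^\epsilon$. Its condition on $J_t$ holds for large $T$ by \eqref{eq:step2}. The total failure probability $N^C\exp(-N^{\epsilon b_0})$ is summable in $j$. The same argument applies to $\zeta_t$, and \eqref{eq:step3} follows.

\smallskip\noindent\emph{Step 4: comparison with least squares.}
Fix $t\le T$ with $x_t\neq0$. Write $P=P_{t-1}$ and $\Delta_t=\eta_{t-1}-\zeta_{t-1}$. Let $\kappa=N^{-c_8}$ with $c_8$ large, and put
\[
h=g_t^{-1/2}\,\kappa(P+\kappa I_n)^{-1}Px_t .
\]
Diagonalizing $P$ shows that $\|h\|_{t-1}\le1$ and $|h|\le\sqrt\kappa$. For $k<t$,
\[
|x_k^\top h|\le\sqrt\kappa\,|x_k'|+\min\big(\sqrt\kappa\,|s_k|,\sqrt{\omega_k}\big)
\le N^C\sqrt\kappa+O(\kappa^{c_0/8}).
\]
Here we used $|s_k|=O(\sqrt k)$ for $k\le\kappa^{-1/2}$, and $\omega_k=O(k^{-c_0/2})$ for larger $k$.

Consider the two competitors
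\[
\eta'=(1-\sqrt\kappa)\,\eta_{t-1}\pm h/N .
\]
The point $\theta^\circ+\eta'$ is a convex combination of $\hat\theta_{t-1}$ and a point within $1/N$ of $\theta^\circ$. It therefore belongs to $\Theta$ for large $T$. If $c_8$ is large, Lemma~\ref{lem:exp} applies to $\eta_{t-1}$ and $\eta'$ with $c_1=1$, and $\sqrt\kappa Z_T^2\le N^{-2}$. By optimality of $\hat\theta_{t-1}$,
\[
0\le L_{t-1}(\eta')-L_{t-1}(\eta_{t-1})\le\pm\frac{\gamma}{N}\,\Delta_t^\top R_{t-1}h+\frac C{N^2}.
\]
Hence $|\Delta_t^\top R_{t-1}h|\le C/N$.

Now $x_t=\sqrt{g_t}\,R_{t-1}h+P(P+\kappa I_n)^{-1}x_t$. By the Cauchy--Schwarz inequality and \eqref{eq:det2},
\begin{align*}
(x_t^\top\Delta_t)^2
&\le Cg_t/N^2+2Z_T^2\,x_t^\top P^3(P+\kappa I_n)^{-2}x_t\\
&\le(1+g_t)\big(Cf_t/N^2+2Z_T^2\log\delta_t\big).
\end{align*}
Sum over $t$, using \eqref{eq:pot}, \eqref{eq:det1} and \eqref{eq:step3}. This gives
\begin{equation}\label{eq:step4}
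\sum_{t\le T}\big(e_t+x_t^\top\zeta_{t-1}\big)^2=O(N^\epsilon)\qquad\text{for every }\epsilon>0 .
\end{equation}

\smallskip\noindent\emph{Step 5: the least squares identity.}
This step follows Lai and Wei \cite{LW82} and Wei \cite{Wei}. Put $\chi_t=x_t^\top\zeta_{t-1}$. The rank-one formula for $P_t$ gives
\[
\|\zeta_t\|_t^2-\|\zeta_{t-1}\|_{t-1}^2=-(1-f_t)\chi_t^2+2(1-f_t)\chi_tw_t+f_tw_t^2 .
\]
Let $A_T=\sum_{t\le T}(1-f_t)\chi_t^2$. By \eqref{eq:slln}, the middle terms sum to $o(A_T)+O(1)$.

By \eqref{eq:step2}, $\sum_{t\ge2}(f_t/\log t)^{q/2}<\infty$. Chow's theorem with $r=q/2$ and Kronecker's lemma then give $\sum_{t\le T}f_t(w_t^2-\sigma_\psi^2)=o(N)$. Since $\|\zeta_T\|_T^2=o(N)$, we obtain
\[
A_T=\sigma_\psi^2\sum_{t\le T}f_t+o(N).
\]

Next, $\sum_{t\le T}f_tg_t\le F_T\max_{t\le T}(1+g_t)=O(N^\epsilon)$ for every $\epsilon>0$. We also have $f_t\chi_t^2\le Z_T^2f_tg_t$ and $0\le\log(1+g_t)-f_t\le f_tg_t$. Therefore
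\[
\sum_{t\le T}\chi_t^2=\sigma_\psi^2\log\det R_T+o(N).
\]
By \eqref{eq:step1}, $\log\det R_T=\log\det\bar R_T+O(\log N)$. Together with \eqref{eq:step4} and the triangle inequality, this proves \eqref{eq:law}.
\end{proof}

In Theorem~\ref{thm:law} the loss enters only through the scalar $\sigma_\psi^2$. Common factors in the plant and an irregular reference affect only $\bar R_T$. For a constant or periodic reference, the theorem says that $E_T/\log T$ converges to $\sigma_\psi^2$ times the rank of $\lim\bar R_T/T$.

It remains to ask whether another controller could do better. Lai \cite{Lai} studied this question for Gaussian noise. The following proof adapts the volume argument of Rissanen \cite{Rissanen} and of Ploberger and Phillips \cite{PP}.

\begin{thm}[Efficiency]\label{thm:eff}
Let the gain be known, and fix a bounded deterministic reference. Suppose that $v$ has a density $\varphi\propto e^{-\psi}$ and that \ref{B1}--\ref{B3} hold. Suppose also that $\gamma$ equals the Fisher information $\I=\E\psi'(v)^2$.
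\begin{enumerate}[label=(\roman*)]
\item For Lebesgue-almost every minimum-phase $\theta^\circ$, the self-tuning controller with loss $\psi$ and $\Theta=\R^n$ satisfies $E_T/\log T\to n/\I$ almost surely.
\item Fix any controller for which $u_t$ is a measurable function of $y_1,\dots,y_t$ that does not depend on $\theta^\circ$. For Lebesgue-almost every minimum-phase $\theta^\circ$, it satisfies $\limsup_TE_T/\log T\ge n/\I$ almost surely.
\end{enumerate}
\end{thm}

\begin{proof}
By \ref{B1}, $v$ has all moments. Let $A(z)=\sum_ia_iz^{i-1}$. A vector in the kernel of $\Sigma$ corresponds to polynomials $H_1,H_2$ with $\deg H_2<n_b-1$ and $H_1B=zH_2A$. For almost every $\theta^\circ$, $B$ has degree $n_b-1$ and is coprime with $zA$. Then $H_1=H_2=0$, so $\Sigma\succ0$. We consider only such $\theta^\circ$. Part (i) now follows from Theorem~\ref{thm:law} and \eqref{eq:ideal}, since $\sigma_\psi^2=1/\I$.

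For (ii), run the identifier \eqref{eq:id} with $\Theta=\R^n$ on the data generated by the given controller. Let $\mathcal A$ be the event $\{\limsup_TE_T/\log T<n/\I\}$. On $\mathcal A$, \eqref{eq:dec} and \eqref{eq:ideal} give $R_t\succeq ctI_n$ for large $t$, and $|x_t|=O(t^{1/4})$. Lemma~\ref{lem:crude} then yields
\[
|\eta_t|=O\big(t^{-1/2}(\log t)^C\big),\qquad x_t^\top\eta_{t-1}\to0 .
\]

Fix $\epsilon\in(0,1/2)$. Let $\tilde y_t$ be the point nearest to $y_t^*$ in the interval of radius $\epsilon$ about the prediction $b_1u_{t-1}+x_t^\top\hat\theta_{t-1}$. Put $\tilde e_t=y_t-v_t-\tilde y_t$. On $\mathcal A$ this interval eventually contains $y_t-v_t$, and then $|\tilde e_t|\le\min(|e_t|,2\epsilon)$.

Let $\mathbb Q$ be the law of the outputs under which $y_t$ has conditional density $\varphi(\cdot-\tilde y_t)$. It does not depend on $\theta^\circ$. Let $\mathcal L_T$ be the likelihood ratio $d\PP_{\theta^\circ}/d\mathbb Q$ for $y_1,\dots,y_T$. By \ref{B3} and \eqref{eq:slln}, on $\mathcal A$,
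\[
\log\mathcal L_T=\sum_{t\le T}\ell_t(-\tilde e_t)\le\Big(\frac\I2+C\epsilon^\alpha\Big)E_T+o(\log T).
\]
Hence, almost surely on $\mathcal A$, there is a rational $\epsilon$ for which the event
\[
\mathcal A_T(\theta^\circ,\epsilon)=\big\{\mathcal L_T\le T^{n/2-2n\epsilon},\ |\hat\theta_T-\theta^\circ|\le T^{-1/2+\epsilon}\big\}
\]
occurs for all large $T$. But Fubini's theorem gives
\[
\int\PP_\theta\big(\mathcal A_T(\theta,\epsilon)\big)\,d\theta
\le T^{n/2-2n\epsilon}\int\mathbb Q\big(|\hat\theta_T-\theta|\le T^{-1/2+\epsilon}\big)\,d\theta\le CT^{-n\epsilon}.
\]
By Fatou's lemma and a union over rational $\epsilon$, $\PP_{\theta^\circ}(\mathcal A)=0$ for almost every minimum-phase $\theta^\circ$.
\end{proof}

\paragraph{Example 1.}
Subject to the moment condition \ref{B2}, the following pairs of loss and noise satisfy \ref{B1} and \ref{B3}.
\begin{enumerate}[label=(\alph*)]
\item \emph{Least squares.} For $\psi(e)=e^2/2$ and $\E v=0$, we have $\rho=0$ and $\sigma_\psi^2=\operatorname{Var}(v)$.

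\item \emph{Least absolute deviations.} Let $\psi(e)=|e|$, and let $v$ have median zero and a density $\varphi$ that is positive and H\"older continuous near zero. Then $\ell(\xi)+\xi\psi'(v)$ equals $2|\xi-v|$ when $v$ lies between $0$ and $\xi$, and vanishes otherwise. Hence $\gamma=2\varphi(0)$ and $\sigma_\psi^2=1/(4\varphi(0)^2)$. Theorem~\ref{thm:stab} covers Cauchy noise. For Laplace noise, Theorem~\ref{thm:eff} applies, and the regret is asymptotically half that of least squares.

\item \emph{Huber's loss} with threshold $h$. Let $v$ have a bounded even density with $\PP(|v|<h)>0$. Both $\psi'$ and $D''(\xi)=\PP(|v-\xi|<h)$ are Lipschitz, and $\sigma_\psi^2=\E\min(v^2,h^2)/\PP(|v|<h)^2$.

\item \emph{Power losses.} Let $\psi(e)=|e|^p$ with $p>1/2$, and let $v$ be centered Gaussian. Then $D$ is smooth, even and increasing on $\R_+$, with $D''(0)>0$. In the nonconvex range $1/2<p<1$, one has $G\le C(1+|v|^{p-1})$ and $\E\rho(\xi)^2\le C|\xi|^{2p+1}$.

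\item \emph{Contaminated Gaussian noise.} Let $\varphi$ be the density of $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,\tau^2)$, and let $\psi=\log(\varphi(0)/\varphi)$. This loss has bounded second and third derivatives, and it is nonconvex for large $\tau$. Theorem~\ref{thm:eff} applies. Since $\I\ge(\E|\psi'(v)|)^2=4\varphi(0)^2$, the constant $1/\I$ stays bounded as $\tau\to\infty$. The least squares constant $\operatorname{Var}(v)$ diverges.
\end{enumerate}

\section{Conclusion}

Adaptive optimal identifiers satisfying \ref{B1}--\ref{B3} can drive a certainty-equivalence controller for a minimum-phase ARX plant without any excitation, provided that the gain is known or its estimate is kept away from zero. The loop is stable and self-optimizing. With a noise moment of order above two, its regret obeys an exact logarithm law in which the loss appears only through $\sigma_\psi^2$. In the setting of Theorem~\ref{thm:eff}, maximum likelihood attains the best possible constant.

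The analysis does not cover colored noise, longer delays, forgetting factors below one, or the power losses with $p\le1/2$. It also leaves open the exact regret under noise of infinite variance.

\end{document}
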